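\documentclass[3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}
\begin{frontmatter}

\title{The Dimension of a Finite Logic: Bounds on Accumulating Knowledge with Neural Pooling Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The epistemic pooling principle requires that pooling two vectors yields a vector which encodes their combined knowledge. Schockaert determined the dimension that four standard operators need when every set of properties has to be representable. We consider every finite logic and every continuous operator that is tame, a class which includes feedforward ReLU, sigmoid and softmax networks. We assume exact real arithmetic, continuous scoring functions and gradualness: each state can be reached from ignorance along a tame path that never asserts more than that state. The least dimension then lies between $\lambda$ and $2\lambda+1$, where $\lambda$ is an explicit chain length of the logic. For atomic logics, summation can replace every operator that is associative, commutative and analytic, in the same dimension under the strict semantics and at quadratic cost under the weak semantics. Such operators can be exponentially far from optimal. Homogeneous parity constraints on $v$ variables need exactly $2v-1$ dimensions, attained by an associative and commutative ReLU network of polynomial size, but need $\Omega(2^{v/2})$ dimensions with these analytic operators or with linear scoring functions. Finally, without assuming gradualness or exact reasoning, we consider one pooling step that mixes sums, averages, maxima, minima and products, followed by any tame decoder. To keep a constant advantage over guessing on an explicit entailment task, as the number of sources grows, it needs $\Omega(2^{v/2}/\sqrt v)$ dimensions.
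\end{abstract}

\end{frontmatter}

\section{Introduction}
When a neural network combines evidence from several sources, it usually does so by pooling vectors. Suppose that a vector $\mathbf e$ encodes a set $\Gamma(\mathbf e)$ of known properties, such as the possible worlds that have been ruled out. A pooling operator $\diamond$ accumulates this knowledge correctly if
\begin{align}\label{eqPool}
\Gamma(\mathbf e\diamond\mathbf f)=\Gamma(\mathbf e)\cup\Gamma(\mathbf f).
\end{align}
Schockaert \cite{schockaert} introduced this \emph{epistemic pooling principle} to find out whether vectors can serve as a formal language for representing knowledge. He showed that averaging, summation, max-pooling and the Hadamard product each need one dimension per property, on their natural domains, if all sets of properties have to be representable. For full propositional logic, this is exponential in the number of variables.

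Neither the operator nor the logic is fixed in practice. Pooling operators can be learned \cite{ong}, and the usual response to an intractable logic is to choose a fragment of it. We would therefore like to know which logics admit compact embeddings, and which operators are needed to obtain them.

We study these questions for all finite logics and all continuous operators that are \emph{tame}, which covers the usual feedforward networks. We use exact real arithmetic and continuous scoring functions. To exclude lookup tables, we ask that embeddings are \emph{gradual}: each state can be reached from ignorance along a tame path on which nothing beyond that state is asserted. Our findings are as follows.
\begin{itemize}
\item The dimension of a logic is determined, up to a factor of about two, by a chain length $\lambda$. Every operator needs $\lambda$ dimensions, and $2\lambda+1$ dimensions suffice for some associative and commutative ReLU network (Theorem \ref{thmDimension}).
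\item For atomic logics, whose states are unions of minimal pieces of evidence, summation is optimal among all associative, commutative and analytic operators under the strict semantics (Theorem \ref{thmStrict}). Under the weak semantics, replacing such an operator by summation costs at most a quadratic increase in dimension (Theorem \ref{thmWeak}). With linear scoring functions, no operator improves on summation for these logics (Proposition \ref{propLinear}).
\item The resulting gap can be exponential. For homogeneous parity constraints on $v$ variables, the least dimension is exactly $2v-1$, and it is attained by a ReLU network of polynomial size. In each of the settings from the previous item, $\Omega(2^{v/2})$ dimensions are needed (Theorem \ref{thmParity}).
\end{itemize}
For the standard operators, an exponential bound survives even if we give up gradualness and exactness. Unless its dimension is $\Omega(2^{v/2}/\sqrt v)$, a single pooling step built from these operators does barely better than guessing on a simple entailment task, once there are sufficiently many sources (Theorem \ref{thmApprox}).

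Section \ref{secExamples} illustrates the problem and Section \ref{secSetting} formalises it. The three findings are proved in Sections \ref{secGeneral}, \ref{secSum} and \ref{secParity}. Earlier work and the limitations of the analysis are discussed in Section \ref{secRelated}.

\section{Illustrative examples}\label{secExamples}

\subsection{Parity constraints}\label{secExParity}
Consider $v$ Boolean variables, so that worlds are vectors $\omega\in\F_2^v$. Each source reports that an even number of the variables from some set are true. A report is thus an equation $a\cdot\omega=0$ with $a\in\F_2^v\setminus\{0\}$, which excludes the worlds in
$$J_a=\{\omega\mid a\cdot\omega=1\}.$$
Two sets of reports exclude the same worlds iff they have the same linear span. The epistemic states therefore correspond to the subspaces of $\F_2^v$. We write $\cL_v$ for this logic, whose properties are the non-zero worlds. Assigning a coordinate to every property, or to every report, takes $2^v-1$ dimensions. On the other hand, our knowledge can strictly increase at most $v$ times. We will see that the latter number governs the dimension.

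\subsection{Pooling chains of states}\label{secExChains}
Suppose one source asserts $\omega_1=0$ with confidence $0.7$. We represent this by a step function on $[0,1[$, which asserts nothing before $0.3$ and asserts $\omega_1=0$ from there on. A second source asserts $\omega_2=0$ with confidence $0.4$. The pointwise conjunction of the two functions asserts nothing on $[0,0.3[$, asserts $\omega_1=0$ on $[0.3,0.6[$, and asserts $\omega_1=\omega_2=0$ on $[0.6,1[$.

The result depends continuously on the confidences. Moreover, however many sources are pooled, it has at most $v$ jumps, each of which can be stored in two coordinates. The operator is not smooth, since it has to compare the confidences. It will follow from Section \ref{secSum} that no associative, commutative and analytic operator comes close to this dimension.

\section{Problem setting}\label{secSetting}
Let $\cP$ be a finite, non-empty set of properties. A \emph{logic} is a family $\cL\subseteq 2^{\cP}$ which contains $\emptyset$ and $\cP$ and is closed under union. Its members are called \emph{states}. Any propositional language that is closed under conjunction gives rise to a logic, by identifying a formula with the worlds it excludes and omitting worlds that are never excluded. The main case studied in \cite{schockaert} is $\cL=2^{\cP}$.

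\paragraph{Strict and weak semantics}
Vectors are taken from a set $X\subseteq\R^n$, and each property has a scoring function $\gamma_p:X\to\R$. Following \cite{schockaert}, we define $\Gamma(\mathbf e)=\{p\mid\gamma_p(\mathbf e)>0\}$ under the \emph{strict} semantics and $\Gamma(\mathbf e)=\{p\mid\gamma_p(\mathbf e)\geq0\}$ under the \emph{weak} semantics. We call $\Gamma(\mathbf e)$ the state of $\mathbf e$. Results hold for both semantics unless one is specified.

\paragraph{Tame operators}
A set or function is \emph{tame} if it is definable, with real parameters, in the structure $\R_{\mathrm{an},\exp}$ \cite{driesMiller}. This includes everything that is first-order definable from real constants, arithmetic, comparisons and $\exp$. In particular, it includes networks of any size that use ReLU, sigmoid, tanh, softmax and normalisation layers; see also \cite{kratsios}. Compositions and images of tame functions are tame. We use three standard facts \cite{dries,driesMiller}:
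\begin{itemize}
\item[(T1)] A non-empty tame set $Y\subseteq\R^n$ has a dimension in $\{0,\dots,n\}$, which is monotone under inclusion. If $\mathit{cl}(Y)\setminus Y$ is non-empty, its dimension is smaller than that of $Y$.
\item[(T2)] A tame real function on $]0,1[$ is analytic and monotone on some interval $]0,\varepsilon[$.
\item[(T3)] For a tame function $f:\R^k\to\{0,1\}$, there is a constant that bounds the number of discontinuities of $f$ along every axis-parallel line.
\end{itemize}

\paragraph{Gradual embeddings}
A \emph{gradual embedding} of $\cL$ in $\R^n$ consists of a tame set $X\subseteq\R^n$, a continuous tame operator $\diamond:X\times X\to X$, and continuous scoring functions, such that:
\begin{itemize}
\item[(E1)] the principle \eqref{eqPool} holds for all $\mathbf e,\mathbf f\in X$;
\item[(E2)] $\{\Gamma(\mathbf e)\mid\mathbf e\in X\}=\cL$;
\item[(E3)] for each $Q\in\cL$, there is a continuous tame path $c:[0,1]\to X$ with $\Gamma(c(0))=\emptyset$, $\Gamma(c(1))=Q$ and $\Gamma(c(t))\subseteq Q$ for all $t$.
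\end{itemize}
We write $\dim(\cL)$ for the least $n$ that admits a gradual embedding, under the chosen semantics. The operator need not be associative or commutative. When several vectors are pooled, we fix an arbitrary order and bracketing.

Without (E3), we could number the states and pool by table lookup, in one dimension. The condition holds automatically when the regions $\{\mathbf e\in X\mid p\notin\Gamma(\mathbf e)\}$ are convex, as we can then use straight lines. This is the case for linear scoring functions on a convex set, and also for averaging on a convex set and summation on a convex cone \cite{schockaert}. Straight lines likewise work for the coordinate-wise constructions for max-pooling and the Hadamard product in \cite{schockaert}.

\paragraph{Chains}
For a state $J$, let $J_*$ be the union of the states strictly contained in $J$. We call $J$ \emph{irreducible} if $J_*\neq J$, and an \emph{atom} if in addition $J_*=\emptyset$. Every state is the union of the irreducible states it contains. The logic is \emph{atomic} if all irreducible states are atoms. Both $2^{\cP}$ and $\cL_v$ are atomic.

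We write $A\sqsubseteq B$ if $B$ is the union of $A$ with zero or more irreducible states $J$ satisfying $J_*\subseteq A$. Intuitively, $B$ only adds evidence whose prerequisites are already known in $A$. The definition immediately gives
\begin{align}\label{eqCompatible}
A\sqsubseteq B\ \text{ and }\ A'\sqsubseteq B'\quad\Rightarrow\quad A\cup A'\sqsubseteq B\cup B'.
\end{align}
A chain of states $A_0\subsetneq\dots\subsetneq A_k$ has length $k$. It is \emph{local} if $A_0\sqsubseteq A_i$ for all $i$. We write $h(\cL)$ for the greatest length of a chain and $\lambda(\cL)$ for the greatest length of a local chain. In an atomic logic all chains are local, so $\lambda(\cL)=h(\cL)$.

\section{Realizability with arbitrary pooling operators}\label{secGeneral}

\subsection{Lower bound}
We first isolate the point on a path where a piece of evidence is switched on.

\begin{lemma}\label{lemSwitch}
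Consider a gradual embedding, a state $A$, and an irreducible state $J\not\subseteq A$ with $J_*\subseteq A$. There is a continuous tame path $c:[0,1]\to X$ such that:
\begin{itemize}
\item under the strict semantics, $\Gamma(c(0))=A$ and $\Gamma(c(t))=A\cup J$ for $t>0$;
\item under the weak semantics, $\Gamma(c(0))=A\cup J$ and $\Gamma(c(t))=A$ for $t>0$.
\end{itemize}
\end{lemma}
\begin{proof}
Every state on the path for $J$ from (E3) equals $J$ or is contained in $J_*$. Pooling this path with a fixed vector of state $A$ thus gives a path from state $A$ to state $A\cup J$ that visits no other state. Which of the two holds is decided by $\gamma_p$, for any $p\in J\setminus A$. Under the strict semantics, the times with state $A$ form a closed set, and we keep the part of the path that starts at the last of them. Under the weak semantics, the times with state $A\cup J$ form a closed set, and we follow the path backwards from the first of them.
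\end{proof}

\begin{lemma}\label{lemLower}
If $\cL$ has a gradual embedding in $\R^n$, then $n\geq\lambda(\cL)$.
\end{lemma}
\begin{proof}
Let $A_0\subsetneq\dots\subsetneq A_k$ be a local chain. For each $i\geq1$, there is an irreducible state $J_i\subseteq A_i$ with $J_i\not\subseteq A_{i-1}$ and $(J_i)_*\subseteq A_0$. The states $B_i=A_0\cup J_1\cup\dots\cup J_i$ satisfy $B_i\subseteq A_i$, so they strictly increase. Let $c_i$ be the path from Lemma \ref{lemSwitch} for $A_0$ and $J_i$, and let $F(t)=c_1(t_1)\diamond\dots\diamond c_k(t_k)$. For $0\leq i\leq k$, define
$$
Y_i=\begin{cases}
F(\,]0,1]^i\times\{0\}^{k-i}) & \text{under the strict semantics,}\\
F(\{0\}^{k-i}\times\,]0,1]^i) & \text{under the weak semantics.}
\end{cases}
$$
By \eqref{eqPool}, all vectors in $Y_i$ have state $B_i$ in the first case and $B_{k-i}$ in the second. The tame sets $Y_i$ are therefore disjoint. Since $F$ is continuous, $Y_{i-1}\subseteq\mathit{cl}(Y_i)\setminus Y_i$. By (T1), their dimensions strictly increase, and hence $n\geq\dim Y_k\geq k$.
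\end{proof}

\subsection{Upper bound}\label{secUpper}
Let $\Delta$ be the set of non-decreasing, right-continuous step functions $f:[0,1[\,\to\cL$. We identify $f$ with the vector $x\in\R^{\cL}$ in which $x_A$ is the length of the interval $f^{-1}(A)$. This makes $\Delta$ a simplicial complex with one simplex for each chain, known as the order complex. Its vertices are the constant functions. We pool by pointwise union, as in Section \ref{secExChains}. This is the join operation that Bergman \cite{bergman} defined on the order complex of a lattice.

To express it in coordinates, list the states in an order that extends inclusion, and let $u_A$ be the total weight of the states before $A$. Then $f^{-1}(A)=[u_A,u_A+x_A[$, and the weight of $C$ in $f\cup f'$ is
\begin{align}\label{eqOverlap}
\sum_{A\cup B=C}\relu\bigl(\min(u_A+x_A,\,u'_B+x'_B)-\max(u_A,u'_B)\bigr).
\end{align}
The operator is thus continuous and piecewise linear, as well as associative and commutative. For the strict semantics we take $\gamma_p(f)=\sum_{A\ni p}x_A$, so that $\Gamma(f)$ is the last value of $f$. For the weak semantics we subtract $1$, so that $\Gamma(f)=f(0)$. In both cases, (E1) and (E2) hold.

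\begin{lemma}\label{lemUpper}
For both $n=2\lambda(\cL)+1$ and $n=2h(\cL)-1$, there is a gradual embedding of $\cL$ in which $X\subseteq\R^n$ is a contractible compact polyhedron, $\diamond$ is associative and commutative, and $\diamond$ and the scoring functions are piecewise linear.
\end{lemma}
\begin{proof}
Let $\Delta_{\mathsf{loc}}$ consist of those $f\in\Delta$ whose values form a local chain. By \eqref{eqCompatible}, it is closed under pooling. In a local chain, combining $A_0\sqsubseteq A_j$ with $A_i\sqsubseteq A_i$ gives $A_i\sqsubseteq A_j$ for $i\leq j$. Subchains of local chains are hence local, and $\Delta_{\mathsf{loc}}$ is a subcomplex of dimension $\lambda=\lambda(\cL)$ that contains all vertices.

To verify (E3), list the irreducible states $J_1,\dots,J_k$ contained in $Q$ in an order that extends inclusion, and put $B_i=J_1\cup\dots\cup J_i$. As $(J_i)_*$ is a union of earlier states from this list, we have $B_{i-1}\sqsubseteq B_i$. The edges joining $B_0=\emptyset,B_1,\dots,B_k=Q$ therefore form a suitable path in $\Delta_{\mathsf{loc}}$. If $c$ is this path for $Q=\cP$, the map $(f,t)\mapsto f\cup c(t)$ contracts both $\Delta_{\mathsf{loc}}$ and $\Delta$ to a point.

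It remains to find linear maps that are injective on these complexes, along which we transport the operator and the scoring functions. For $\Delta_{\mathsf{loc}}$, send the vertices to distinct points of the curve $(\tau,\tau^2,\dots,\tau^{2\lambda+1})$. Any $2\lambda+2$ of these points are affinely independent, while two elements of $\Delta_{\mathsf{loc}}$ together involve at most $2\lambda+2$ vertices. The map is thus injective.

For $\Delta$, let the \emph{level} of a state be the greatest length of a chain ending in it. Only $\emptyset$ has level $0$, only $\cP$ has level $h=h(\cL)$, and a chain contains at most one state of each level. Give the states distinct non-negative integer codes $\#A$, and put
\begin{align}\label{eqLevels}
w_i=\sum_{A\text{ of level }i}x_A,\qquad y_i=\sum_{A\text{ of level }i}x_A\cdot\#A.
\end{align}
We use the coordinates $w_1,\dots,w_h,y_1,\dots,y_{h-1}$. They determine $w_0$, and for $0<i<h$ with $w_i>0$, the value of $f$ at level $i$ has code $y_i/w_i$. Hence they determine $f$.
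\end{proof}

\begin{theorem}\label{thmDimension}
For every finite logic $\cL$, the least dimension of a gradual embedding satisfies
$$\lambda(\cL)\ \leq\ \dim(\cL)\ \leq\ \min\bigl(2\lambda(\cL)+1,\ 2h(\cL)-1\bigr).$$
The upper bound can be achieved with $X=\R^n$ and an associative and commutative operator, such that the operator and the scoring functions are computed by ReLU networks.
\end{theorem}
\begin{proof}
The bounds follow from Lemmas \ref{lemLower} and \ref{lemUpper}. Let $X$ be the polyhedron from Lemma \ref{lemUpper}, and triangulate a cube so that it contains $X$ as a subcomplex. As $X$ is contractible, the identity on $X$ extends, simplex by simplex, to a continuous map from the cube to $X$. A continuous map between finite complexes that is simplicial on a subcomplex can be replaced by a piecewise linear map that agrees with it there \cite{zeeman}. By first clipping vectors to the cube, we obtain a piecewise linear retraction $\rho:\R^n\to X$.

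The operator $(\mathbf e,\mathbf f)\mapsto\rho(\mathbf e)\diamond\rho(\mathbf f)$ on $\R^n$ is associative and commutative. With the scoring functions $\gamma_p\circ\rho$, it satisfies (E1)--(E3). Finally, every continuous piecewise linear function with finitely many pieces is computed by a ReLU network \cite{arora}.
\end{proof}

For atomic logics we obtain $h\leq\dim(\cL)\leq2h-1$, and both ends are attained for every $h$. For $\cL=2^{\cP}$, max-pooling gives $\dim(\cL)=|\cP|=h$. In Section \ref{secParity} we will see that $\dim(\cL_v)=2h-1$.

\paragraph{Size of the network}
The networks in Theorem \ref{thmDimension} may be large. However, if we stay on the polyhedron $X$, they are small whenever the logic has a small circuit for conjunction.

\begin{proposition}\label{propSize}
Suppose the codes $\#A$ have $b$ bits. Suppose that a circuit with $S$ AND and NOT gates computes, from the codes of two states, the code of their union and a one-hot encoding of its level. In the coordinates \eqref{eqLevels}, the operator on $X\subseteq\R^{2h-1}$ is then computed by a ReLU network with $O(h^2(S+hb))$ units. If a circuit of size $S'$ decides $p\in A$ from $\#A$, then $\gamma_p$ is computed with $O(h(S'+b))$ units.
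\end{proposition}
\begin{proof}
The omitted values $w_0,y_0,y_h$ are affine functions of the coordinates. If $y=wm$ with $w\geq0$ and $m\in\{0,\dots,2^{j+1}-1\}$, then
$$\relu(y-(2^j-1)w)-\relu(y-2^jw)$$
equals $w$ if $m\geq2^j$ and $0$ otherwise. Starting from the leading bit, we can thus compute $w_i\beta$ for every bit $\beta$ of the code at level $i$.

For each pair of levels $i,i'$, compute as in \eqref{eqOverlap} the length $o$ of the interval on which the two arguments have these levels. Since $o\leq w_i$, we have $\min(o,w_i\beta)=o\beta$, and likewise for the second argument. Now evaluate the circuit with the truth values $0$ and $o$, using $\min$ for AND and $s\mapsto o-s$ for NOT. A further $O(hb)$ AND gates combine each level indicator with each bit of the code. The coordinates of the pooled vector are fixed linear combinations of these values, summed over all $i,i'$. For $\gamma_p$, we evaluate the second circuit at each level $i$, with truth values $0$ and $w_i$, and add up the results.
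\end{proof}

\paragraph{Weighted epistemic states}
For $\cL=2^{\cP}$, introducing $K$ positive certainty degrees multiplies the dimension needed by averaging and summation by $K$, but is free for max-pooling \cite{schockaert}. For every logic, the dependence on $K$ can be avoided. Let $\cL^{[K]}$ be the logic whose states are the sequences $B_1\supseteq\dots\supseteq B_K$ of states of $\cL$, viewed as subsets of $\cP\times\{1,\dots,K\}$. Here $B_i$ is what is known with certainty at least $i$.

\begin{corollary}
For every $K\geq1$, it holds that $\dim(\cL^{[K]})\leq2h(\cL)+1$.
\end{corollary}
\begin{proof}
Let $\langle A,i\rangle$ be the sequence with $i$ copies of $A$, followed by copies of $\emptyset$. These sequences generate $\cL^{[K]}$ under union, so every irreducible state has this form. Moreover, $\langle A,i-1\rangle\subseteq\langle A,i\rangle_*$. It follows that $B\sqsubseteq B'$ implies $B_i\subseteq B'_i\subseteq B_{i-1}$ for all $i$, where $B_0=\cP$. The $K$ components of a local chain can therefore be concatenated into a single chain of $\cL$, to which each step contributes at least one strict inclusion. Thus $\lambda(\cL^{[K]})\leq h(\cL)$.
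\end{proof}

\section{When summation is optimal}\label{secSum}
In this section, $\cL$ is atomic. Consider non-negative matrices $M$, with a row for each atom and a column for each property, such that $M_{J,p}>0$ iff $p\in J$. Let $\sigma(\cL)$ be the least rank of such a matrix.

Summation yields a gradual embedding in dimension $\sigma(\cL)$, under the strict semantics. Indeed, write $M_{J,p}=\gamma_p(\mathbf g_J)$, with $\mathbf g_J\in\R^{\sigma(\cL)}$ and $\gamma_p$ linear, and let $X$ be the cone generated by the vectors $\mathbf g_J$. For coefficients $\alpha_J\geq0$, the state of $\sum_J\alpha_J\mathbf g_J$ is the union of the atoms with $\alpha_J>0$, which gives (E1)--(E3). The same construction works for averaging. We now compare two broad classes of embeddings with this one. Table \ref{tabSummary} gives an overview.

\begin{table}
\centering
\begin{tabular}{lllcc}
\toprule
\textbf{Operator} & \textbf{Scoring} & \textbf{Semantics} & \textbf{Atomic logics} & \textbf{Parity logic $\cL_v$}\\
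\midrule
Arbitrary & Continuous & Both & $h\leq n\leq2h-1$ & $2v-1$\\
\midrule
Arbitrary & Linear & Strict & $n=\sigma$ & $\Omega(2^{v/2})$\\
 & & Weak & $n\geq\sigma$ & $\Omega(2^{v/2})$\\
\midrule
Associative, commutative & Continuous & Strict & $n=\sigma$ & $\Omega(2^{v/2})$\\
and analytic & & Weak & $n(n+1)/2\geq\sigma$ & $\Omega(2^{v/2})$\\
\bottomrule
\end{tabular}
\caption{The least dimension $n$ of a gradual embedding, for different classes of operators and scoring functions.\label{tabSummary}}
\end{table}

Given a gradual embedding, we write $c_J$ for the path that Lemma \ref{lemSwitch} provides for the atom $J$ and $A=\emptyset$.

\subsection{Linear scoring functions}
\begin{proposition}\label{propLinear}
Suppose the atomic logic $\cL$ has a gradual embedding in $\R^n$ whose scoring functions are linear, possibly with a bias term. Then $n\geq\sigma(\cL)$.
\end{proposition}
\begin{proof}
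Let $F(t)$ be the result of pooling the vectors $c_J(t_J)$ for all atoms $J$.

Under the strict semantics, $F(t)$ has state $\cP$ when all $t_J$ are positive. By continuity, all scores are non-negative on the image of $F$, and so they vanish at $F(0)$. Let $\mathbf e_J=F(t)$, where $t_J=1$ and the other entries are $0$. This vector has state $J$. Hence $M_{J,p}=\gamma_p(\mathbf e_J)-\gamma_p(F(0))$ has the required signs, and its rank is at most $n$.

Under the weak semantics, all scores are similarly non-positive on the image of $F$, and they again vanish at $F(0)$. Let $\mathbf e_p=F(t)$, where $t_J=1$ if $p\in J$ and $t_J=0$ otherwise. Its state is the union of the atoms that avoid $p$, which includes an atom $J$ iff $p\notin J$. We can thus take $M_{J,p}=\sum_{q\in J}\bigl(\gamma_q(F(0))-\gamma_q(\mathbf e_p)\bigr)$.
\end{proof}

\subsection{Analytic pooling operators}
We now allow arbitrary continuous scoring functions, but assume throughout this subsection that $\diamond$ is associative, commutative and \emph{analytic}. The latter means that it extends to a real-analytic map on an open neighbourhood of $X\times X$. Examples include summation, log-sum-exp pooling, real and complex Hadamard products, and circular convolution.

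We write pooling as multiplication. Under the strict semantics, we first multiply each $c_J$ by the starting points of the other paths. All paths then start at the same vector $\mathbf z$, whose state is $\emptyset$. Under either semantics, (T2) allows us to shorten and rescale the paths so that their coordinates are analytic and monotone on $]0,1[$. For a finite list $I$ of atoms $J_i$, in which repetitions are allowed, define
$$C_I(t)=\prod_{i\in I}c_{J_i}(t_i).$$
This map is continuous on $[0,1]^I$ and analytic on $]0,1[^I$. The \emph{rank} of an analytic map on an open cube is the greatest rank of its derivative. It is attained almost everywhere, because a non-zero analytic function vanishes only on a null set. We call $I$ \emph{$k$-rich} if it contains every atom at least $k$ times.

\begin{lemma}\label{lemStable}
Let $\mathbf x\in X$. There is a $d\leq n$ such that the following holds for all sufficiently large $k$. If $m\geq k$ and $I$ is $k$-rich, then $\mathbf x^mC_I$ has rank $d$. Moreover, its derivative with respect to the variables of any $k$-rich sublist has rank $d$ almost everywhere.
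\end{lemma}
\begin{proof}
Let $I_0$ be an $n$-rich sublist of $I$. At a point where $\mathbf x^mC_I$ attains its rank, at most $n$ columns of the derivative span its image. Permuting variables that belong to the same atom does not change the map, so there is such a point at which these columns belong to $I_0$. The variables in $I_0$ thus attain the full rank, almost everywhere.

Since $\mathbf x^mC_I=(\mathbf x^mC_{I_0})\,C_{I\setminus I_0}$, the chain rule now shows that the rank for $I$ is at most the rank for $I_0$. By the chain rule, the rank is also non-increasing in $m$. Let $d$ be its minimum over all $m\geq1$ and all $n$-rich lists. This value is retained when $m$ and the list are enlarged.
\end{proof}

\paragraph{Strict semantics}
The key step is to show that the state of a product is determined by a sum of vectors in at most $n$ dimensions.

\begin{lemma}\label{lemAdditive}
Under the strict semantics, there are $d\leq n$, $\varepsilon>0$ and continuous maps $\ell_J:[0,\varepsilon[\,\to\R^d$, analytic on $]0,\varepsilon[$ and with $\ell_J(0)=0$, that have the following property. Writing $\Lambda_I(t)=\sum_{i\in I}\ell_{J_i}(t_i)$, we have for every list $I$ and all $t,t'\in[0,\varepsilon[^I$:
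$$\Lambda_I(t)=\Lambda_I(t')\quad\Rightarrow\quad\Gamma(C_I(t))=\Gamma(C_I(t')).$$
\end{lemma}
\begin{proof}
Apply Lemma \ref{lemStable} to $\mathbf z$ to obtain $d$ and $k$. Let $I_0$ contain $k$ copies of each atom, and put $R(y)=\mathbf z^kC_{I_0}(y)$. Choose $y_0\in\,]0,1[^{I_0}$ such that:
\begin{itemize}
\item[(a)] the derivative of $\mathbf zR$ has rank $d$ at $y_0$;
\item[(b)] for every $k$-rich list $I$, the map $t\mapsto C_I(t)R(y_0)$ has rank $d$.
\end{itemize}
By Lemma \ref{lemStable} and Fubini's theorem, each of these countably many conditions holds for almost all $y_0$.

\emph{Step 1: defining $\ell_J$.} By (a), there is a set $s$ of $d$ coordinates of $y$ such that $\partial_s(\mathbf zR)(y_0)$ is injective. Put $\Phi_J(t,y)=c_J(t)R(y)$. The matrix $\partial_s\Phi_J(t,y_0)$ is continuous in $t\in[0,1]$ and injective at $t=0$. It is thus injective on some interval $[0,\varepsilon]$, with $\varepsilon<1$ common to all atoms. As $\Phi_J$ has rank $d$, there is a unique $\xi_J(t)\in\R^d$ with
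\begin{align}\label{eqXi}
\partial_t\Phi_J(t,y_0)=\partial_s\Phi_J(t,y_0)\,\xi_J(t)\qquad(0<t<\varepsilon).
\end{align}
The map $\xi_J$ is analytic. By compactness of $[0,\varepsilon]$, its norm is at most a constant times $\|c_J'(t)\|$. The latter is integrable, because the coordinates of $c_J$ are monotone and bounded. We define $\ell_J(t)=\int_0^t\xi_J$.

\emph{Step 2: comparing derivatives.} Let $I$ be $k$-rich and put $G(t,y)=C_I(t)R(y)$. For each $i$, we can write $G$ as the product of $\Phi_{J_i}(t_i,y)$ and factors that depend on neither $t_i$ nor $y$. From \eqref{eqXi} and the chain rule, we get
$$\partial_tG(t,y_0)=\partial_sG(t,y_0)\,D\Lambda_I(t).$$
By (b), the left-hand side has rank $d$ for almost all $t\in\,]0,\varepsilon[^I$. For such $t$, the derivative $D\Lambda_I(t)$ has rank $d$ and has the same kernel as $\partial_tG(t,y_0)$. Since $G(t,y_0)=(\mathbf z^kC_I(t))\,C_{I_0}(y_0)$, this kernel contains the kernel of $D(\mathbf z^kC_I)(t)$. The latter has codimension at most $d$, so the two are equal. Hence the pair $(\Lambda_I,\mathbf z^kC_I)$ has rank $d$. At \emph{every} point of $]0,\varepsilon[^I$ where $D\Lambda_I$ has rank $d$, we therefore have
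\begin{align}\label{eqKernel}
\ker D\Lambda_I\subseteq\ker D(\mathbf z^kC_I).
\end{align}

\emph{Step 3: connecting $t$ and $t'$.} Let $I$ now be arbitrary and suppose $\Lambda_I(t)=\Lambda_I(t')$. We may discard the indices with $t_i=t'_i=0$. The point $t(\theta)=(1-\theta)t+\theta t'$ then lies in the open cube for $0<\theta<1$. We will add factors that absorb the changes of $\Lambda_I$ along this segment.

By Step 2, $\Lambda_{I_0}$ is a submersion at some point. There are thus open balls $U\subseteq\R^d$ and $U'\subseteq\R^{|I_0|-d}$, and a diffeomorphism $\psi$ from $U\times U'$ onto an open subset of $]0,\varepsilon[^{I_0}$, such that $\Lambda_{I_0}(\psi(u,u'))=u$. Let $U_0$ be the ball with the same centre as $U$ and half its radius. Choose an integer $r\geq1$ so large that
$$\delta(\theta)=\frac{\Lambda_I(t(\theta))-\Lambda_I(t)}{r}$$
is shorter than the radius of $U_0$ for all $\theta\in[0,1]$. For arbitrary $(u_j,u'_j)\in U_0\times U'$, consider the path
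$$\theta\mapsto\bigl(t(\theta),\ \psi(u_1-\delta(\theta),u'_1),\ \dots,\ \psi(u_r-\delta(\theta),u'_r)\bigr)$$
for the $k$-rich list $I'$ that consists of $I$ and $r$ copies of $I_0$. For $0<\theta<1$, the value of $\Lambda_{I'}$ is constant and $D\Lambda_{I'}$ has rank $d$. By \eqref{eqKernel} and continuity, $\mathbf z^kC_{I'}$ is constant along the whole path. Since $\delta(0)=\delta(1)=0$, we find
$$\mathbf z^kC_I(t)\prod_{j=1}^rC_{I_0}(y_j)=\mathbf z^kC_I(t')\prod_{j=1}^rC_{I_0}(y_j)$$
for all $(y_1,\dots,y_r)$ in a non-empty open set. Both sides are analytic in these variables. The identity therefore holds on the entire open cube, and by continuity also at $y_1=\dots=y_r=0$. There, all added factors are powers of $\mathbf z$, which has state $\emptyset$. By \eqref{eqPool}, we conclude that $\Gamma(C_I(t))=\Gamma(C_I(t'))$.
\end{proof}

\begin{theorem}\label{thmStrict}
Suppose the atomic logic $\cL$ has a gradual embedding in $\R^n$ under the strict semantics, whose operator is associative, commutative and analytic. Then $n\geq\sigma(\cL)$. Thus $\cL$ also has a gradual embedding in $\R^n$ that uses summation and linear scoring functions.
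\end{theorem}
\begin{proof}
Let $V_J\subseteq\R^d$ be the span of the derivatives of $\ell_J$. Let $S_J\subseteq V_J$ be the set of non-empty finite sums of vectors $\ell_J(t)$ with $0<t<\varepsilon$. Choose parameters at which the derivatives form a basis of $V_J$. The inverse function theorem then shows that $S_J$ contains a neighbourhood, within $V_J$, of some vector $\mathbf g_J$. For every sufficiently large real number $\alpha$, the vector $\alpha\mathbf g_J/\lceil\alpha\rceil$ lies in this neighbourhood, and hence $\alpha\mathbf g_J\in S_J$.

Suppose $\sum_J\alpha_J\mathbf g_J=\sum_J\beta_J\mathbf g_J$, with non-negative coefficients. After scaling, every term with a positive coefficient belongs to the corresponding set $S_J$. By padding with zeros, we can write the two sides as $\Lambda_I(t)$ and $\Lambda_I(t')$ for a common list $I$. Lemma \ref{lemAdditive} gives
\begin{align}\label{eqSupports}
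\bigcup_{\alpha_J>0}J=\bigcup_{\beta_J>0}J.
\end{align}
For a property $p$, it follows that the convex hull of $\{\mathbf g_J\mid p\in J\}$ is disjoint from $\spn\{\mathbf g_J\mid p\notin J\}$. Otherwise, after moving negative terms to the other side, we would have an identity in which only one side involves atoms containing $p$, contrary to \eqref{eqSupports}. By the separation theorem, some linear function $\varphi_p$ is positive on this convex hull and vanishes on the span. The matrix $M_{J,p}=\varphi_p(\mathbf g_J)$ shows that $\sigma(\cL)\leq d\leq n$.
\end{proof}

\paragraph{Weak semantics}
Evidence is now located at the start of the paths. For the Hadamard product, such a vector erases certain coordinates. We show that in general it erases certain directions, and that these directions determine what is known.

\begin{lemma}\label{lemKernels}
Under the weak semantics, there is a Euclidean space $V$ of dimension at most $n$, with subspaces $V_J$ for the atoms and $W_p$ for the properties, such that $V_J\subseteq W_p$ iff $p\notin J$.
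\end{lemma}
\begin{proof}
Let $\mathbf z_J=c_J(0)$, which has state $J$. Let $\mathbf z_p$ be the product of all $\mathbf z_J$ with $p\notin J$, where an empty product is omitted from formulas. Choose $k$ large enough for Lemma \ref{lemStable} to apply to every $\mathbf z_J$, and let $I$ contain $k+1$ copies of each atom. Put $\Phi_J=\mathbf z_J^kC_I$ and $\Psi_p=\mathbf z_p^kC_I$. Fix a point at which all maps $\Phi_J$ and all pairs $(\Phi_J,\Psi_p)$ attain their ranks. Let $K$, $K_J$ and $K_p$ be the kernels of the derivatives of $C_I$, $\Phi_J$ and $\Psi_p$ at this point.

By the chain rule, $K$ is contained in every $K_J$ and $K_p$, and $K_J\subseteq K_p$ whenever $p\notin J$. We take $V=K^\perp$, $V_J=K_J\cap V$ and $W_p=K_p\cap V$. It remains to rule out that $p\in J$ while $K_J\subseteq K_p$.

In that case, $(\Phi_J,\Psi_p)$ has the same rank $d$ as $\Phi_J$. Write the variables as $(t,y)$, where $t$ belongs to one copy of $J$. By Lemma \ref{lemStable}, the map $\Phi_J(0,y)=\mathbf z_J^{k+1}C_{I'}(y)$ also has rank $d$, where $I'$ is the list without that copy. At some point $y_0$ of the open cube, there are therefore $d$ components of $\Phi_J(0,\cdot)$ and $d$ coordinates of $y$ that give an invertible Jacobian matrix.

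Both $\Phi_J$ and $\partial_y\Phi_J$ are continuous up to $t=0$. The implicit function theorem, with $t$ as a parameter, yields a continuous curve $y(t)$ for small $t\geq0$, with $y(0)=y_0$, along which these $d$ components are constant. For $t>0$ the curve is smooth, and the derivatives of the $d$ components are independent, so they span the row space of $D(\Phi_J,\Psi_p)$. Hence $\Psi_p(t,y(t))$ is constant for $t>0$, and by continuity also at $t=0$. However, its state avoids $p$ for $t>0$, whereas it includes $J$ for $t=0$. This is a contradiction.
\end{proof}

\begin{theorem}\label{thmWeak}
Suppose the atomic logic $\cL$ has a gradual embedding in $\R^n$ under the weak semantics, whose operator is associative, commutative and analytic. Then $n(n+1)/2\geq\sigma(\cL)$.
\end{theorem}
\begin{proof}
Within $V$, let $\Pi_J$ and $\Pi'_p$ be the orthogonal projections onto $V_J$ and $W_p^\perp$. The number $M_{J,p}=\operatorname{tr}(\Pi_J\Pi'_p)$ is non-negative, and it is zero iff $V_J\subseteq W_p$. It is an inner product of symmetric operators on $V$, which form a space of dimension at most $n(n+1)/2$.
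\end{proof}

\section{Reasoning with parity constraints}\label{secParity}
We return to the logic $\cL_v$ from Section \ref{secExParity}. We write $N=2^v$ and refer to the non-zero vectors of $\F_2^v$ as constraints. A \emph{violation} is a pair $(a,\omega)$ with $a\cdot\omega=1$. Each constraint occurs in $N/2$ violations.

\subsection{Exact reasoning}
Given a vector $\mathbf g_a\in\R^n$ for each constraint, we say that the violation $(a,\omega)$ is \emph{detected} if
$$\mathbf g_a\notin\spn\{\mathbf g_b\mid b\cdot\omega=0\}.$$
The next lemma adapts the spectral argument of Forster \cite{forster}. It uses a determinantal potential as in Barthe \cite{barthe}, after passing to a subspace that contains many of the vectors, as in \cite{hopkins}.

\begin{lemma}\label{lemDetect}
Let $D_1\geq\dots\geq D_{N-1}$ be the numbers of detected violations of the individual constraints. Then $D_r\leq Nn^2/r$. In particular, at most $vNn^2$ violations are detected.
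\end{lemma}
\begin{proof}
We may assume $D_r>0$, so the first $r$ constraints have non-zero vectors. Among the non-empty sets of these constraints, choose a set $A$ that minimises $k/m$, where $m=|A|$ and $k$ is the dimension of $U=\spn\{\mathbf g_a\mid a\in A\}$. Then $k/m\leq n/r$. For $s\in\R^A$, consider the positive definite operator $E(s)=\sum_ae^{s_a}\mathbf g_a\mathbf g_a^\top$ on $U$, and put
$$\phi(s)=\log\det E(s)-\frac km\sum_as_a.$$
We claim that $\phi$ is bounded below. Order $A$ such that $s_1\geq\dots\geq s_m$, and let $k_i$ be the rank of the first $i$ vectors. By the choice of $A$, we have $k_i\geq ik/m$. For the basis $B$ that is selected greedily in this order,
$$\sum_{a\in B}s_a=\sum_{i<m}k_i(s_i-s_{i+1})+ks_m\geq\frac km\sum_as_a.$$
By the Cauchy--Binet formula, $\det E(s)$ is at least $\exp(\sum_{a\in B}s_a)$ times the squared determinant of $B$. As there are finitely many bases, the claim follows.

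The function $\phi$ therefore has points with arbitrarily small gradient. Put $\mathbf u_a=e^{s_a/2}E(s)^{-1/2}\mathbf g_a$. Then $\sum_a\mathbf u_a\mathbf u_a^\top$ is the identity on $U$, and $\partial\phi/\partial s_a=\|\mathbf u_a\|^2-k/m$. We can thus make $\sum_a\|\mathbf u_a\|^4$ arbitrarily close to $k^2/m$.

Let $\mathcal W$ be the set of worlds that occur in a detected violation of some $a\in A$. For each $\omega\in\mathcal W$, there is a unit vector $\mathbf f_\omega\in U$ that is orthogonal to every $\mathbf u_a$ with $a\cdot\omega=0$. Since $\sum_a\langle\mathbf u_a,\mathbf f_\omega\rangle^2=1$, we get
$$|\mathcal W|=-\sum_{a\in A}\sum_{\omega\in\mathcal W}(-1)^{a\cdot\omega}\langle\mathbf u_a\otimes\mathbf u_a,\mathbf f_\omega\otimes\mathbf f_\omega\rangle\leq\sqrt N\,\Bigl(\sum_a\|\mathbf u_a\|^4\Bigr)^{1/2}|\mathcal W|^{1/2}.$$
Here we used that the Hadamard matrix $((-1)^{a\cdot\omega})$ has operator norm $\sqrt N$. Hence $D_r\leq|\mathcal W|\leq Nk^2/m\leq Nn^2/r$. The last claim follows from $\sum_{r<N}1/r\leq v$.
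\end{proof}

\begin{theorem}\label{thmParity}
For every $v\geq1$, the following hold.
\begin{enumerate}
\item $\dim(\cL_v)=2v-1$. This is attained by an associative and commutative operator such that the operator and each scoring function are computed by ReLU networks of size polynomial in $v$.
\item If a gradual embedding of $\cL_v$ in $\R^n$ has linear scoring functions, or an operator that is associative, commutative and analytic, then $n\geq\sqrt{(2^v-1)/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $h(\cL_v)=v$, and the level of a subspace is its dimension. Encode subspaces by their reduced row echelon forms, using $v^2$ bits. Gaussian elimination has circuits of polynomial size, so the upper bound follows from Lemma \ref{lemUpper} and Proposition \ref{propSize}.

For the lower bound, Lemma \ref{lemLower} settles $v=1$, so let $v\geq2$. Let $e_1,\dots,e_v$ be the standard basis of $\F_2^v$. Consider the $2v-1$ constraints consisting of $e_1$ and the pairs $\{e_i,e_1+e_i\}$ for $i\geq2$. We claim that disjoint sets $S,S'$ of these constraints have different spans, unless both are empty. This is clear if neither set meets a pair. Otherwise, suppose that the spans are equal and that one set meets the pair for $i$. Looking at coordinate $i$, the other set has to meet it as well. Each set then contains at most one element from every pair, and $e_1$ lies in the common span. But one of the sets does not contain $e_1$, and it cannot span $e_1$ using at most one element per pair. This proves the claim.

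Let $c_a$ be the path from (E3) for the atom $J_a$. For $u$ on the boundary of $[-1,1]^{2v-1}$, let $F(u)$ be the result of pooling the vectors $c_a(\max(u_a,0))$ for the chosen constraints. If $n\leq2v-2$, the Borsuk--Ulam theorem gives a point with $F(u)=F(-u)$. The state of $F(u)$ is generated by a set $S\subseteq\{a\mid u_a>0\}$, and that of $F(-u)$ by a set $S'\subseteq\{a\mid u_a<0\}$. Since some $|u_a|$ equals $1$, these sets are not both empty. This contradicts the claim.

For the second statement, we exhibit vectors in dimension at most $n$ for which every violation is detected. When Proposition \ref{propLinear} or Theorem \ref{thmStrict} applies, we take the rows of the matrix $M$, within their span. In the remaining case we use Lemma \ref{lemKernels}, choosing $\mathbf g_a\in V_{J_a}$ outside the finitely many proper subspaces $V_{J_a}\cap W_\omega$ with $\omega\in J_a$. Lemma \ref{lemDetect} with $r=N-1$ now gives $N/2\leq Nn^2/(N-1)$.
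\end{proof}

The exponential gap does not depend on packing many bits into one real number. If the products $w_i\beta$ from the proof of Proposition \ref{propSize} are stored separately, we obtain a gradual embedding in $O(v^3)$ dimensions, in which the vertices of $\Delta$ are binary vectors. The lower bound, in contrast, allows unlimited precision.

\subsection{Approximate reasoning with standard operators}
Max-pooling is not analytic, averaging is not associative, and practical models may combine several operators \cite{corso} and make occasional errors. We now cover these cases, without assuming (E1)--(E3).

A \emph{standard model} of dimension $n$ assigns an arbitrary vector in $\R^n$ to each constraint. Given a multiset of sources, it pools each coordinate using one of the following: sum, average, maximum, minimum or product. Different coordinates may use different operators. For each constraint $a$, a tame decoder $\R^n\to\{0,1\}$ then predicts from the pooled vector whether the sources entail $a$. Attention pooling with fixed queries is included, as it is a quotient of sums.

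For $v\geq2$ and $T\geq1$, consider the following task. Choose a violation $(a,\omega)$ uniformly at random. Each constraint $b$ with $b\cdot\omega=0$ is reported by $2m_b$ sources, where the numbers $m_b$ are independent and uniform in $\{1,\dots,T\}$. With probability $\frac12$, two further sources report $a$. The model has to decide whether $a$ is entailed. This is the case iff $a$ was reported, since otherwise $\omega$ is a countermodel.

Given a real number $\eta_b$ for each constraint, we say that the violation $(a,\omega)$ is \emph{exposed} if $\eta_a>\eta_b$ for all constraints $b$ with $b\cdot\omega=0$.

\begin{lemma}\label{lemExpose}
At most $vN$ violations are exposed.
\end{lemma}
\begin{proof}
Order the constraints $a_1,a_2,\dots$ by decreasing value of $\eta$. If $(a_r,\omega)$ is exposed, then $a_i\cdot\omega=1$ for all $i\leq r$. These constraints span a space with more than $r$ elements, so at most $N/r$ worlds satisfy all these equations. Summing over $r$ gives the bound.
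\end{proof}

\begin{theorem}\label{thmApprox}
Let $v\geq2$, and fix a standard model of dimension $n$. Its probability $\mathit{acc}_T$ of answering the above task correctly satisfies
$$\limsup_{T\to\infty}\ \mathit{acc}_T\ \leq\ \frac12+\frac{v(n+2)^2}{2^v-1}.$$
\end{theorem}
\begin{proof}
An average is a sum divided by a count, and a minimum is a negated maximum. Since all multiplicities are even, a product equals $0$ if some factor is $0$, and otherwise equals the exponential of the sum of the logarithms of the absolute values. The presence of a zero factor is a maximum of indicators. There are hence vectors $\mathbf g_b\in\R^{n+1}$ and $\boldsymbol\eta_b\in\R^n$ such that each prediction is a tame function of the sum of the $\mathbf g_b$ and the coordinate-wise maximum of the $\boldsymbol\eta_b$, both taken over the sources. We extend this function by $0$ wherever it is undefined.

Fix a violation $(a,\omega)$ that is neither detected by the vectors $\mathbf g_b$ nor exposed by any coordinate of the vectors $\boldsymbol\eta_b$. Reporting $a$ then leaves the maximum unchanged. Moreover, $\mathbf g_a=\sum_b\theta_b\mathbf g_b$ for some real coefficients, where $b$ ranges over the constraints that hold in $\omega$. There is thus a tame function $f$ with values in $\{0,1\}$, defined for all real vectors $m=(m_b)$, such that the model predicts $f(m)$ if $a$ is not reported and $f(m+\theta)$ if it is.

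Let $\kappa$ be the constant from (T3) for $f$. Move from $m$ to $m+\theta$ one coordinate at a time. When coordinate $b$ is moved, the value of $f$ can only change if one of at most $\kappa$ discontinuities lies in the closed interval between $m_b$ and $m_b+\theta_b$. Conditional on the other coordinates, this has probability at most $\kappa(|\theta_b|+1)/T$. Hence $\Pr[f(m)\neq f(m+\theta)]\to0$, and the accuracy on this violation tends to $\frac12$.

By Lemmas \ref{lemDetect} and \ref{lemExpose}, there are at most $vN((n+1)^2+n)\leq vN(n+2)^2$ other violations, out of $N(N-1)/2$. On each of them, the accuracy exceeds $\frac12$ by at most $\frac12$.
\end{proof}

The exponent $v/2$ in the resulting dimension bound is optimal for standard models. Split the variables into two halves, writing $a=(a',a'')$ and $\omega=(\omega',\omega'')$. Choose real numbers $\tau_a$ that are linearly independent over $\mathbb Q$. Give the vector for $a$ a coordinate $\tau_a(-1)^{a'\cdot\omega'}$ for every $\omega'$, and a coordinate $\tau_a(-1)^{a''\cdot\omega''}$ for every $\omega''$. After summation, the coordinates for $\omega'$ and $\omega''$ are equal iff $\omega$ satisfies all reported constraints. Entailment can therefore be decoded exactly from $2^{\lfloor v/2\rfloor}+2^{\lceil v/2\rceil}$ coordinates.

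\section{Discussion and related work}\label{secRelated}

\subsection{Pooling for sets and multisets}
The closest work is \cite{schockaert}, from which we take the pooling principle and the two semantics. Its bounds concern four specific operators and allow discontinuous scoring functions. Our bounds for gradual embeddings assume continuous scoring functions, but apply to all tame continuous operators and all finite logics. The proof of Lemma \ref{lemLower} can be seen as a non-linear counterpart of the argument with nested hyperplanes that \cite{schockaert} uses for averaging.

Summation can represent every set function on a countable universe if the decoder is unrestricted \cite{zaheer}. Lower bounds on the dimension are known for universal models over continuous inputs \cite{wagstaff,corso,syed}, and our use of the Borsuk--Ulam theorem follows \cite{corso,syed}. Zweig and Bruna \cite{zweig} separate summation exponentially from pairwise architectures, for complex inputs and analytic activations. Bhattacharyya \cite{bhattacharyya} obtains lower bounds for discrete inputs when aggregation is noisy. Theorem \ref{thmApprox} instead concerns a finite alphabet, exact arithmetic and decoders of any size.

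Ong and Veli\v{c}kovi\'c \cite{ong} proposed to learn associative and commutative operators, and observed that these can outperform fixed aggregators. Cohen-Karlik et al.\ \cite{cohen} showed that summation needs a growing decoder to compute the parity of a multiset of bits. Their target depends on multiplicities, whereas entailment does not, and our obstacle is the dimension rather than the decoder. Our results prove an exponential advantage for learnable operators. They also show that, for gradual embeddings of $\cL_v$, this advantage is lost if an exactly associative and commutative operator is built from analytic components only.

\subsection{Topological lattices and rank bounds}
The lattice structure on the order complex is due to Bergman \cite{bergman}, who also showed that its breadth equals the length of the longest chain. Relations between breadth and dimension are classical for topological semilattices \cite{lawson}. Theorem \ref{thmDimension} adds the restriction to local chains, together with a matching lower bound for operators that need not satisfy any algebraic law.

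Theorem \ref{thmStrict} is related to the classical additive representations of cancellative associative operations on an interval \cite{aczel}, and to the local structure of commutative Lie groups. We have neither cancellation nor a neutral element, and their role is played by Lemma \ref{lemStable} and analytic continuation. The quantity $\sigma(\cL)$ is a sign-constrained version of support rank, also known as nondeterministic rank \cite{wolf,goos}. The squaring step in Theorem \ref{thmWeak} is standard in that literature. Lemma \ref{lemExpose} is in the spirit of known lower bounds on the order dimension of lattices \cite{ganter}.

\subsection{Limitations}
Our results are about representation, and do not show that the compact operators can be found by gradient descent or that they tolerate noise. Theorem \ref{thmApprox} concerns a single pooling step, and the number of sources at which a model fails may depend on that model. We do not know whether the quadratic loss in Theorem \ref{thmWeak} is necessary.

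\section{Conclusions}
For gradual embeddings, the dimension needed to accumulate knowledge by pooling is determined, up to a factor of about two, by the length of the local chains of the logic. A logic with exponentially many worlds and formulas can therefore have an exact embedding of linear dimension, as parity constraints do. Reaching this dimension may require going beyond the usual architectures. For atomic logics, neither linear scoring functions nor associative, commutative and analytic operators allow more than a quadratic improvement over summation. On parity constraints, a single step of the standard operators needs exponentially many dimensions even to beat guessing by a constant margin, when the number of sources is unbounded.

\end{document}
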